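# ON MINIMAX ROBUST DATA FUSION WITH UNKNOWN DEPENDENCE BETWEEN SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusion for two hypotheses is studied when both the laws of the sensors and their dependence are uncertain. Each marginal law lies in a 2-alternating capacity class. A graph specifies which sensors may be dependent, and nothing else is known about the joint law. We determine the graphs for which one pair of joint laws is least favorable at all error costs. Such a pair exists for every choice of classes if and only if the graph has no induced path on four vertices. If all sensors share the same classes, it exists for every choice of classes and every induced subnetwork if and only if the graph is perfect. In both cases we construct exactly minimax block rules, and exactly minimax sequential rules for linear sampling costs. On the first family of graphs, likelihood ratio thresholds are optimal among deterministic sensor quantizers, but a common threshold can be strictly suboptimal even as the number of sensors grows.

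## I. INTRODUCTION AND PROBLEM FORMULATION

Geraniotis and Chau [1] designed robust block and sequential fusion rules from the least favorable distributions of Huber and Strassen [2]. Veeravalli, Başar and Poor [3] proved a general reduction to these distributions, and further uncertainty classes were treated in [4]. These reductions require the sensors to be independent under each hypothesis.

At the other extreme, de Oliveira, Ishii and Lin [5] allow arbitrary dependence between sources with known marginals. For two hypotheses, the worst joint law is then the Blackwell supremum of the sources (see also [6]), and a binary decision can be based on the best source alone.

Many networks lie between these extremes: some sensors are known to be independent, while others may share noise in an unknown way. Tail bounds are available for such models [7], but they do not identify minimax tests. We ask for which patterns of dependence the exact theory survives.

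Sensor $k\in V=\{1,\dots,K\}$ observes $Y_k$ in a Polish space. Under $H_m$ ($m=0,1$) its law belongs to the class $\mathcal P_{m,k}$ of probability measures dominated by a 2-alternating capacity. Contamination neighborhoods and single known laws are standard examples. Only the following property is used.

**Lemma 1** ([2]): There are $\hat P_{m,k}\in\mathcal P_{m,k}$ and a version $\pi_k$ of $d\hat P_{1,k}/d\hat P_{0,k}$, with values in $[0,\infty]$, such that for all $\theta\ge0$, $P\in\mathcal P_{0,k}$ and $Q\in\mathcal P_{1,k}$,
$$P(\pi_k>\theta)\le \hat P_{0,k}(\pi_k>\theta),\qquad Q(\pi_k\le\theta)\le \hat P_{1,k}(\pi_k\le\theta).\tag{1}$$

Let $G$ be a graph on $V$. For $W\subseteq V$, let $O(W)$ be the set of vertices outside $W$ with no neighbor in $W$, and write $O(k)=O(\{k\})$.

**Assumption 1 (A1):** Under either hypothesis, each $Y_k$ is independent of the vector $Y_{O(k)}$.

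Let $\mathcal C_m$ be the set of joint laws that satisfy (A1) and have marginals in the classes $\mathcal P_{m,k}$. The dependence may differ between the hypotheses. A fusion rule $\phi$, with values in $[0,1]$, gives the probability of deciding $H_1$. For $c_1,c_2>0$ its performance index is
$$C(\phi;P,Q)=c_1E_P[\phi]+c_2E_Q[1-\phi].$$

The *miss curve* of a pair $(Q_0,Q_1)$ is
$$f(a)=\min\{E_{Q_1}[1-\psi]:\ 0\le\psi\le1,\ E_{Q_0}[\psi]\le a\},\qquad 0\le a\le1.$$
A pair in $\mathcal C_0\times\mathcal C_1$ is **least favorable** if its miss curve is pointwise the largest. Equivalently, it maximizes
$$B_t(Q_0,Q_1)=\int\min(t\,dQ_0,dQ_1)=\min_a\,[ta+f(a)]$$
for all $t>0$ at once.

We call the problem **exactly solvable with curve $f$** if some $(\hat P_0,\hat P_1)\in\mathcal C_0\times\mathcal C_1$ has miss curve $f$ and, for each $a$, some rule $\phi_a$ satisfies
$$\sup_{P\in\mathcal C_0}E_P[\phi_a]\le a,\qquad \sup_{Q\in\mathcal C_1}E_Q[1-\phi_a]\le f(a).\tag{2}$$
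The pair is then least favorable. Moreover, if $a$ minimizes $c_1a+c_2f(a)$, then
$$C(\phi_a;P,Q)\le C(\phi_a;\hat P_0,\hat P_1)\le C(\phi;\hat P_0,\hat P_1)\tag{3}$$
for every rule $\phi$ and every $(P,Q)\in\mathcal C_0\times\mathcal C_1$. This is the type of saddle point sought in [1].

Section II proves the two characterizations (Propositions 1 and 2) and then treats quantized messages. Section III treats sequential fusion. A counting argument is deferred to the Appendix.

## II. MINIMAX ROBUST BLOCK FUSION OF DEPENDENT SENSORS

### II.A Sensors with Different Uncertainty Classes

We use two standard facts ([8], [9]). First, miss curves are exactly the continuous convex functions with $0\le f(a)\le1-a$, and each is realized by a pair on $[0,1]$. Second, if two pairs have curves $f$ and $f'$, then $f\le f'$ if and only if a single Markov kernel carries the first pair to the second.

Let $f\otimes g$ be the curve of the product of two pairs with curves $f$ and $g$. By the second fact it is well defined and monotone in $f$ and $g$. If $(Q_0,Q_1)$ has curve $f$, then
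$$(f\otimes g)(a)=\min\Big\{\int g(\ell)\,dQ_1:\ 0\le\ell\le1,\ \int\ell\,dQ_0\le a\Big\}.\tag{4}$$
To see this, note that a test on the product with conditional level $\ell(z)$, given the first coordinate $z$, has conditional miss probability at least $g(\ell(z))$. A Neyman–Pearson test in the second coordinate attains this bound. The conditional levels of the Neyman–Pearson tests on the product give minimizers $\ell_a(z)$ that are jointly measurable in $(a,z)$.

Let $f\wedge g$ be the greatest convex minorant of $\min(f,g)$. It is again a miss curve. We shall use the following elementary observation.

**(M)** Let $S\subset[0,1]\times\mathbb R$ be compact, with points above $0$ and $1$, and let $f$ be the lower boundary of its convex hull. The set $\{a:(a,f(a))\in S\}$ is closed and contains $0$ and $1$, and $f$ is affine on each complementary interval. Hence $(a,f(a))$ is a mixture of two points of $S$, with points and weights measurable in $a$.

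Say that $W\subseteq V$ **guarantees** $f$ if there is a jointly measurable $\phi(a,y_W)\in[0,1]$ such that
$$E_P[\phi(a,Y_W)\mid Y_{O(W)}]\le a,\qquad E_Q[1-\phi(a,Y_W)\mid Y_{O(W)}]\le f(a)\tag{5}$$
almost surely, for all $P\in\mathcal C_0$, all $Q\in\mathcal C_1$, and every level $a\in[0,1]$ that is a measurable function of $Y_{O(W)}$.

The next lemma lets one group of sensors set the level at which another group is tested. Its decomposition into binary decisions adapts the idea of [5, Theorem 2].

**Lemma 2:** Suppose that $W$ guarantees $f$, and let $g$ be any miss curve. There is a jointly measurable $A(a,y_W)\in[0,1]$ such that, for $P,Q,a$ as in (5),
$$E_P[A(a,Y_W)\mid Y_{O(W)}]\le a,\qquad E_Q[g(A(a,Y_W))\mid Y_{O(W)}]\le(f\otimes g)(a).\tag{6}$$

**Proof:** Take $(Q_0,Q_1)$ and $\ell_a$ from (4), and put
$$e(a,\tau)=Q_0(\ell_a>\tau),\qquad A(a,y)=\int_0^1\phi(e(a,\tau),y)\,d\tau .$$
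By (5) and Fubini's theorem, the first expectation in (6) is at most $\int_0^1e(a,\tau)\,d\tau=\int\ell_a\,dQ_0\le a$.

Write $g(x)=\int_x^1h(\tau)\,d\tau$, where $h\ge0$ is nonincreasing. Among functions from $[0,1]$ to $[0,1]$ with integral $A$, the indicator of $[0,A]$ has the largest integral against $h$. Therefore
$$g(A(a,y))\le\int_0^1[1-\phi(e(a,\tau),y)]\,h(\tau)\,d\tau .$$
The test $1\{\ell_a>\tau\}$ has level $e(a,\tau)$, so $f(e(a,\tau))\le Q_1(\ell_a\le\tau)$. By (5), the second expectation in (6) is thus at most
$$\int_0^1Q_1(\ell_a\le\tau)h(\tau)\,d\tau=\int g(\ell_a)\,dQ_1=(f\otimes g)(a).\qquad\blacksquare$$

A graph with no induced path on four vertices is a *cograph*. The vertices of any cograph with at least two vertices can be split into nonempty sets $W_1,W_2$ with either no edges or all edges between them [10]. Given curves $f_k$ for the single sensors, fix such splittings recursively and define
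$$f_{W_1\cup W_2}=\begin{cases}f_{W_1}\otimes f_{W_2}&\text{if no edge joins }W_1\text{ to }W_2,\\ f_{W_1}\wedge f_{W_2}&\text{if all these edges are present.}\end{cases}\tag{7}$$

**Lemma 3:** Let $G$ be any graph and let $W$ induce a cograph. If each $k\in W$ guarantees $f_k$, then $W$ guarantees $f_W$.

**Proof:** We use induction. Let $\phi_i$ guarantee $f_{W_i}$, and note that $O(W)\subseteq O(W_i)$.

In the second case of (7), use (M) to write $(a,f_W(a))$ as a mixture of two points on the graphs of $f_{W_1}$ and $f_{W_2}$. The same mixture of the corresponding tests satisfies (5).

In the first case, apply Lemma 2 to $W_1$ with $g=f_{W_2}$, and set
$$\phi(a,y_W)=\phi_2\big(A(a,y_{W_1}),\,y_{W_2}\big).\tag{8}$$
Since $W_1\cup O(W)\subseteq O(W_2)$, the level $A$ is admissible for $W_2$. Given $Y_{O(W_2)}$, the two error probabilities are therefore at most $A$ and $f_{W_2}(A)$. Conditioning on $Y_{O(W)}$ and using (6) gives (5). $\blacksquare$

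**Lemma 4:** Let $G$ be a cograph. Given marginal pairs with curves $f_k$, there is a pair of joint laws with these marginals that satisfies (A1) and has miss curve at least $f_V$.

**Proof:** Suppose that such pairs have been built for $W_1$ and $W_2$. In the first case of (7), take their product.

In the second case, take an auxiliary pair with curve $f_{W_1}\wedge f_{W_2}$. There are kernels carrying it to each of the two pairs. Apply both kernels, independently, to the same auxiliary observation. The result is an image of the auxiliary pair, so its curve is at least $f_{W_1}\wedge f_{W_2}$. It satisfies (A1) on $W_1\cup W_2$, because every non-neighbor of a sensor lies on that sensor's own side. $\blacksquare$

**Proposition 1:** The following are equivalent.

(a) $G$ is a cograph.

(b) The problem is exactly solvable for every choice of capacity classes.

(c) A least favorable pair exists for every choice of known marginals on $\{0,1\}$.

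In this case the curve in (b) is $f_V$, computed by (7) from the curves $f_k$ of $(\hat P_{0,k},\hat P_{1,k})$.

**Proof:** Assume (a). The Neyman–Pearson tests of $(\hat P_{0,k},\hat P_{1,k})$ can be chosen as nondecreasing functions of $\pi_k$, jointly measurable in the level. By (1) and (A1), sensor $k$ guarantees $f_k$. Lemma 3 now gives (2) with $f=f_V$. Lemma 4 gives a pair in $\mathcal C_0\times\mathcal C_1$ with curve at least $f_V$, and (2) forces equality. This proves (b), which implies (c).

Suppose that (a) fails, and let $1-2-3-4$ be an induced path. Make all other sensors identically zero, and prescribe the following probabilities of observing 1.

| | $Y_1$ | $Y_2$ | $Y_3$ | $Y_4$ |
|---|---|---|---|---|
| $H_0$ | 1/10 | 0 | 0 | 1/10 |
| $H_1$ | 1/2 | 1/4 | 1/4 | 1/2 |

Then $\mathcal C_0$ consists of one law $P$. It has masses $0.81,\ 0.09,\ 0.09,\ 0.01$ on the four points with $y_2=y_3=0$.

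For large $t$ we have $B_t(P,Q)=Q(Y_2=Y_3=0)\le3/4$, with equality exactly when $Y_2=Y_3$ almost surely. In that case $Y_1$ is independent of $(Y_3,Y_4)$, and $Y_4$ is independent of $Y_2=Y_3$. So the unique maximizer $Q^*$ has $Y_2=Y_3$ and makes $Y_1,Y_3,Y_4$ independent. It puts mass $3/16$ on each of the four points, and $B_1(P,Q^*)=3/16+0.19$.

Now let $Q^{**}$ make $(Y_1,Y_2)$ independent of $(Y_3,Y_4)$, with $Y_2\le Y_1$ and $Y_3\le Y_4$. This law lies in $\mathcal C_1$, and its four masses are $1/4,\ 1/8,\ 1/8,\ 1/16$. Hence $B_1(P,Q^{**})=1/4+0.19>B_1(P,Q^*)$, and (c) fails. $\blacksquare$

**Remark 1:** Proposition 1 does not follow by applying Lemma 1 to the joint classes, because they need not admit a robust likelihood ratio. Take two adjacent binary sensors, with probabilities of a 1 equal to $0.1$ and $0.5$ under $H_0$, and to $0.5$ and $0.9$ under $H_1$. The pair with $Y_1\le Y_2$ is least favorable. On its support, (2) forces $\phi_{0.1}=y_1$ and $\phi_{0.5}=y_2$. Applying (2) to independent sensors then forces $\phi_{0.1}(1,0)=1$ and $\phi_{0.5}(1,0)=0$. The minimax tests are not nested, so they are not thresholds of any one statistic. This is why (8) passes a level between groups of sensors.

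### II.B Sensors with Common Uncertainty Classes

In [1] all sensors are alike. This symmetry enlarges the family of solvable networks.

Let $\alpha(G)$ be the largest number of pairwise non-adjacent vertices. A graph is *perfect* if every induced subgraph $G'$ can be partitioned into $\alpha(G')$ cliques. By the strong perfect graph theorem [11], a graph is imperfect exactly when it has an induced odd cycle of length at least five, or the complement of one.

**Proposition 2:** The following are equivalent.

(a) $G$ is perfect.

(b) For every induced subgraph $G'$ and every pair of capacity classes common to all its sensors, the problem on $G'$ is exactly solvable.

(c) For every induced subgraph and every pair of known marginals on $\{0,1,2\}$ common to all its sensors, a least favorable pair exists.

In this case the curve in (b) is $f^{\otimes\alpha(G')}$, where $f$ is the curve of the pair in Lemma 1.

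**Proof:** Assume (a). By Lemma 3, a largest independent set of $G'$ guarantees $f^{\otimes\alpha(G')}$. Partition $G'$ into $\alpha(G')$ cliques. Give all sensors of a clique the same observation, drawn from the law in Lemma 1, independently across cliques. This pair satisfies (A1) and has curve $f^{\otimes\alpha(G')}$. Thus (b) holds, and (b) implies (c).

It remains to disprove (c) for the cycle on $\mathbb Z_n$ and for its complement, where $n\ge5$ is odd. The maximum cliques are the $n$ sets
$$\{j,\ j+\sigma,\ \dots,\ j+(\omega-1)\sigma\},\qquad j\in\mathbb Z_n,$$
where $(\omega,\sigma)=(2,1)$ for the cycle and $(\omega,\sigma)=((n-1)/2,\,2)$ for its complement. Every vertex lies in $\omega$ of them. Their incidence matrix is invertible: subtracting the equations at $i$ and $i-\sigma$ shows that a null vector has period $\sigma\omega$, which is prime to $n$, so the vector is constant and hence zero. Put $\beta=n/\omega$.

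Under $H_0$ let each $Y_i$ be Bernoulli$(u)$. Under $H_1$ let it have the law of $\min\{2,\mathrm{Bin}(\omega,s)\}$. Define
$$T=\{i:Y_i\ge1\},\qquad R=\{i:Y_i=2\}.$$
Under $H_1$ a vertex belongs to $T$ and to $R$ with respective probabilities
$$v=\omega s+O(s^2),\qquad r=\tbinom\omega2s^2+O(s^3).$$
Let $\mathcal A$ be the event that $R$ is empty and $T$ is a clique, possibly empty. Suppose, for a contradiction, that a least favorable pair exists for all small $s,u>0$.

*Step 1: three costs give three constraints.* Fix $s$, and let $(P_u,Q_u)$ be least favorable. Let $P'$ be the product law under $H_0$. We build three further laws from independent variables attached to the maximum cliques. All of them satisfy (A1) and have the prescribed marginals.

- For $Q'$, each clique variable has as distribution function the $\omega$-th root of the $H_1$ distribution function. Each sensor takes the maximum over its cliques.
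- For $P''$, the same construction is applied to the $H_0$ distribution function.
- For $Q''$, the clique variables are Bernoulli$(s)$. Each sensor takes the sum over its cliques, truncated at 2.

At $t=1$,
$$Q_u(T=\emptyset)+nu\ge B_1(P_u,Q_u)\ge B_1(P',Q')\ge\min\{(1-u)^n,(1-v)^\beta\}.$$
Letting $t\to\infty$,
$$Q_u(R=\emptyset)\ge\lim_{t\to\infty}B_t(P',Q')=(1-r)^\beta .$$
Finally take $t=u^{-3/2}$. By (A1), $P_u(\mathcal A^c)\le n^2u^2$. The law $P''$ gives mass at least of order $u$ to the zero vector and to the indicator of each maximum clique. Under $Q''$, one of these vectors occurs unless at least two clique variables equal 1. So for small $u$,
$$Q_u(\mathcal A)+n^2u^{1/2}\ge B_t(P_u,Q_u)\ge B_t(P'',Q'')\ge1-\tbinom n2s^2 .$$
The class $\mathcal C_1$ is compact and does not depend on $u$. A limit point $Q\in\mathcal C_1$ of $Q_u$ as $u\to0$ therefore satisfies
$$Q(T\ne\emptyset)\le\beta v,\qquad Q(R\ne\emptyset)\le\beta r,\qquad Q(\mathcal A^c)\le\tbinom n2s^2.\tag{9}$$

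*Step 2: the first order in $s$.* Let $(X,p)$ be either $(T,v)$ or $(R,r)$. By (A1), $X$ fails to be a clique with probability $O(p^2)$. Hence
$$np=E_Q|X|\le\omega\,Q(X\ne\emptyset)-Q(X\text{ is a clique with }0<|X|<\omega)+O(p^2).$$
By (9), the subtracted probability is $O(p^2)$. So for each $i$, the sum of $Q(X=C)$ over maximum cliques $C\ni i$ equals $p+O(p^2)$. Inverting the incidence matrix gives
$$Q(X=C)=p/\omega+O(p^2)\quad\text{for every maximum clique }C,\tag{10}$$
while all other nonempty values of $X$ have probability $O(p^2)$.

If $R$ is a maximum clique and $T\ne R$, then some vertex of $T\setminus R$ is non-adjacent to some vertex of $R$. This has probability $O(rv)$. Thus the event that $T=R$ is a maximum clique has probability $\beta r+O(s^3)$. This event lies in $\mathcal A^c$, as does the disjoint event that $T$ is not a clique. By (9),
$$Q(T\text{ is not a clique})\le\tbinom n2s^2-\beta r+O(s^3)=\tfrac12\beta(\beta-1)v^2+O(s^3).$$

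*Step 3: the second order in $s$.* Let $s\to0$ along a sequence on which $Q(T=X)/v^2$ converges, for every non-clique $X$, to a limit $\mu(X)\ge0$. Then
$$\sum_X\mu(X)\le\tfrac12\beta(\beta-1).\tag{11}$$
If $X$ contains three pairwise non-adjacent vertices, then $Q(T=X)\le v^3$, so $\mu(X)=0$.

For nonempty $J\subseteq O(i)$, (A1) gives $Q(i\in T,\ T\cap O(i)=J)=v\,Q(T\cap O(i)=J)$. Together with (10), this yields
$$\sum_{X\ni i,\ X\cap O(i)=J}\mu(X)=\frac1\omega\,\#\{\text{maximum cliques }C:\ C\cap O(i)=J\}.\tag{12}$$
The Appendix shows that no $\mu$ has these properties. $\blacksquare$

**Remark 2:** Dependency graphs are often defined by a stronger condition: any two disjoint sets of sensors with no edge between them are independent. Every least favorable law and every comparison law constructed above satisfies this condition. Propositions 1 and 2 therefore hold under either definition.

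### II.C Quantized Messages and Asymptotic Behavior

Now let sensor $k$ transmit $U_k=\gamma_k(Y_k)\in\{1,\dots,D_k\}$, where $\gamma_k$ is deterministic, and let the fusion center see only the messages. Call $\gamma_k$ a *threshold rule* if it is a nondecreasing function of $\pi_k$. Let $f_k^\gamma$ be the miss curve of $U_k$ under $(\hat P_{0,k},\hat P_{1,k})$, and obtain $f_V^\gamma$ from (7).

**Proposition 3:** If $G$ is a cograph, then
$$\min_{\gamma,\phi}\ \sup_{(P,Q)\in\mathcal C_0\times\mathcal C_1}C(\phi\circ\gamma;P,Q)=\min_\gamma\min_a\,[c_1a+c_2f_V^\gamma(a)],\tag{13}$$
and threshold rules attain the minimum. For any fixed threshold rules, the problem based on the messages is exactly solvable with curve $f_V^\gamma$.

**Proof:** For any $\gamma$, Lemma 4 gives joint message laws with curve at least $f_V^\gamma$. Under $H_m$, draw the messages from these laws, and then draw the $Y_k$ independently from $\hat P_{m,k}(\cdot\mid\gamma_k=U_k)$. The resulting law lies in $\mathcal C_m$. This proves "$\ge$" in (13).

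For a threshold rule, the Neyman–Pearson tests based on $U_k$ can be chosen nondecreasing in $U_k$, and hence in $\pi_k$. So sensor $k$ guarantees $f_k^\gamma$ using only its message, and Lemma 3 gives exact solvability.

It remains to show that threshold rules minimize the right side. We follow the extreme point method of [12]. Put $b_f(w_0,w_1)=\min_a[w_0a+w_1f(a)]$. If densities $q_0,q_1$ with respect to $\nu$ realize $g$, then
$$b_{f\wedge g}=\min(b_f,b_g),\qquad b_{f\otimes g}(w_0,w_1)=\int b_f(w_0q_0,w_1q_1)\,d\nu .$$
For a sensor with message laws $(p_0,p_1)$, this function equals $\sum_x\min(w_0p_0(x),w_1p_1(x))$. By induction, the objective is jointly Lipschitz in all the message laws, and concave in the pair $(p_0,p_1)$ of any one sensor.

Let $\mathcal T_k$ be the set of pairs $(p_0,p_1)$ produced by threshold rules, with any relabeling of the messages. It is compact, since every sequence of rays in $[0,\infty]$ has a monotone subsequence. With $z=\pi_k/(1+\pi_k)\in[0,1]$, a linear functional $\sum_x[d_0(x)p_0(x)+d_1(x)p_1(x)]$ is minimized over all rules by sending the smallest $x$ that minimizes $d_0(x)(1-z)+d_1(x)z$. The cells of this rule are intervals in $z$.

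By separation, every attainable pair lies in the convex hull of $\mathcal T_k$. Concavity then allows the rules to be replaced by threshold rules, one at a time, without increasing the objective. Compactness gives attainment. $\blacksquare$

For independent sensors, a common threshold is asymptotically optimal ([1], [13]). Unknown dependence changes this conclusion.

**Proposition 4:** Let $G$ consist of $M$ disjoint cliques of $q$ sensors each, with common classes and one-bit messages. The value (13) equals the optimal cost for $M$ independent sensors that have the known laws of Lemma 1 and send messages with $q+1$ levels. If all sensors use one threshold rule, each clique has the curve of a single one-bit sensor.

**Proof:** The curve of a one-bit threshold rule is the lower convex hull of $(0,1)$, $(1,0)$ and its operating point. By (7), the curve of a clique is the lower convex hull of $(0,1)$, $(1,0)$ and the $q$ operating points. This is the curve of the quantizer with these $q$ thresholds. Now apply Proposition 3 to both networks. $\blacksquare$

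**Remark 3:** For independent identical sensors with bounded log-likelihood ratio and $D$ levels, the optimal error exponent per sensor is the largest Chernoff information $I_D$ of a $D$-level quantization [13]. If $\ln\pi_k$ is bounded, the minimax exponent per sensor in Proposition 4 is therefore $I_{q+1}/q$ as $M\to\infty$. The best common threshold gives only $I_2/q$. For $q=2$ and the marginals $(0.5,0.4,0.1)$ and $(0.1,0.4,0.5)$, one finds $I_3\approx0.166$ and $I_2\approx0.112$.

## III. MINIMAX ROBUST SEQUENTIAL FUSION OF DEPENDENT SENSORS

The fusion center now collects rounds of observations and stops after $N\ge0$ rounds.

**Assumption 2 (A2):** In every round the marginals lie in the given classes, and (A1) holds for the graph formed by one disjoint copy of $G$ per round.

Both the marginals and the dependence may change with time. Denote the resulting classes by $\mathcal C_m^\infty$. Given sampling costs $\kappa_0,\kappa_1>0$, the risks of a possibly randomized procedure $\delta$ are
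$$\rho_m(\delta,P)=P(\delta\text{ decides }H_{1-m})+\kappa_mE_P[N],\qquad P\in\mathcal C_m^\infty .$$

**Proposition 5:** Assume (A2) and one of the following settings:

- a cograph with arbitrary capacity classes;
- a perfect graph with common capacity classes;
- a cograph observed through fixed threshold rules.

Let $(\hat P_0,\hat P_1)$ be the least favorable pair of Section II, and let $\hat P_m^\infty$ denote independent repetitions. For every procedure $\delta$ there is a procedure $\delta^*$ with
$$\sup_{P\in\mathcal C_m^\infty}\rho_m(\delta^*,P)\le\rho_m(\delta,\hat P_m^\infty),\qquad m=0,1.\tag{14}$$
For all $c_1,c_2>0$, the index $c_1\rho_0+c_2\rho_1$ has a saddle point of the form (3) with the pair $(\hat P_0^\infty,\hat P_1^\infty)$.

**Proof:** Let $f$ be the curve of $(\hat P_0,\hat P_1)$, based on what the center sees in one round. For a miss curve $g$, put
$$S(g)=\{(0,1),(1,0)\}\cup\{(\kappa_0+b,\ \kappa_1+(f\otimes g)(b)):0\le b\le1-\kappa_0\}.$$
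Let $\Gamma g$ be the lower boundary of the convex hull of $S(g)$. It is a miss curve. By (4), $\Gamma$ is monotone and does not increase uniform distances.

Set $g_0(a)=1-a$ and $g_{j+1}=\Gamma g_j$. This sequence decreases. Each $g_j$ equals 1 at 0 and is affine on $[0,\min(\kappa_0,1)]$, so it is Lipschitz with constant $\max(1,1/\kappa_0)$. Hence $g_j$ converges uniformly to a miss curve $g=\Gamma g$ with $g(0)=1$. Extend all these functions by zero to $[1,\infty)$.

*Lower bound.* We claim that, under the least favorable laws, any procedure with at most $j$ rounds satisfies $\rho_1\ge g_j(\rho_0)$. This is clear for $j=0$.

Consider a procedure that takes a first round and at most $j$ more. Given the outcome of the first round, its remaining risks are some $\ell$ and some $\ell'\ge g_j(\min(\ell,1))$. If $\rho_0\le1$, then (4) gives
$$\rho_1\ge\kappa_1+(f\otimes g_j)(\rho_0-\kappa_0)\ge g_{j+1}(\rho_0).$$
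The case $\rho_0>1$ is trivial, and convexity covers mixtures with immediate decisions. This proves the claim. Truncating at round $j$ and letting $j\to\infty$ shows that every procedure with finite risks satisfies
$$\rho_1(\delta,\hat P_1^\infty)\ge g\big(\rho_0(\delta,\hat P_0^\infty)\big).\tag{15}$$

*The robust procedure.* We use a promised risk as the state, a device familiar from dynamic contracts [14]. Apply Lemma 3 to the graph of the first $j$ rounds. It shows that round $j$ guarantees $f$ given the earlier rounds; in the perfect case, apply it to a largest independent set of that round. Let $A$ be the map of Lemma 2 for this $f$ and the fixed point $g$.

Start from a state $a_0\in[0,1]$. In state $a$, use (M) to draw a point of $S(g)$ with mean $(a,g(a))$, and proceed as follows.

- At $(0,1)$, decide $H_0$ and freeze the state at 0.
- At $(1,0)$, decide $H_1$ and freeze the state at 1.
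- At the point with parameter $b$, observe one more round $Y$ and move to the state $A(b,Y)$.

Let $a_j$ be the state after $j$ steps, and let $N_j$ be the number of rounds taken by then. The random draws use coins independent of the data, so (6) applies conditionally on these coins. Consequently $a_j+\kappa_0N_j$ is a nonnegative supermartingale under every law in $\mathcal C_0^\infty$. Likewise $g(a_j)+\kappa_1N_j$ is one under every law in $\mathcal C_1^\infty$.

Thus $N$ has finite mean. After stopping, $a_j$ is the indicator of deciding $H_1$, and $g(a_j)$ is the indicator of deciding $H_0$. Fatou's lemma gives
$$\rho_0\le a_0,\qquad\rho_1\le g(a_0)\tag{16}$$
throughout the two classes.

If one of the risks of $\delta$ in (14) is at least 1, an immediate decision serves as $\delta^*$. Otherwise take $a_0=\rho_0(\delta,\hat P_0^\infty)$ and combine (15) with (16). For the saddle point, choose $a_0$ to minimize $c_1a+c_2g(a)$ and use the same two inequalities. $\blacksquare$

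## IV. CONCLUSION

Least favorable pairs exist well beyond independent sensors, and the dependency graphs that always admit them can be described exactly. They are the cographs when the sensors may have different classes. They are the perfect graphs when the sensors share their classes and all subnetworks are considered. In these cases block and sequential fusion have exact minimax solutions for every number of sensors, even though a robust joint likelihood ratio may not exist.

The negative results exclude a single pair that serves all costs. They do not exclude saddle points that depend on the costs, and we have not determined the minimax rules on the remaining graphs.

## APPENDIX

We complete the proof of Proposition 2. Let $\mu\ge0$ be carried by non-cliques with no three pairwise non-adjacent vertices, and suppose that it satisfies (11) and (12). Write $|\mu|$ for its total mass.

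**Complement of an odd cycle, $n\ge5$.** This case includes the five-cycle, which is isomorphic to its complement. Here $O(i)=\{i-1,i+1\}$. Among the maximum cliques, $\omega-1$ contain both of these vertices, one contains only $i-1$, and one contains only $i+1$.

Give $i\in X$ the score $0$, $3/2$ or $1$ according as none, one or both of $i\pm1$ lie in $X$. If $X=\mathbb Z_n$, the total score is $n$. Otherwise, a maximal run of $L$ consecutive elements scores at most $L+1$ and is followed by an element outside $X$. So the total score never exceeds $n$. Weighting (12) by the scores gives
$$n|\mu|\ge\frac n\omega\Big(2\cdot\frac32+\omega-1\Big),\qquad\text{that is,}\qquad|\mu|\ge1+\frac2\omega .$$
But $\beta=2+1/\omega$ and $\omega\ge2$, so (11) gives
$$|\mu|\le1+\frac3{2\omega}+\frac1{2\omega^2}<1+\frac2\omega ,$$
a contradiction.

**Odd cycle, $n\ge7$.** Here $\omega=2$, and (11) reads $|\mu|\le n(n-2)/8$. A set with no three pairwise non-adjacent vertices is a proper subset of the cycle, hence a union of paths, and so has at most four elements.

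Exactly $n-2$ edges meet $O(i)$. Summing (12) over $i$ and $J$ gives
$$\frac{n(n-2)}2=\sum_X\mu(X)\,\#\{i\in X:X\cap O(i)\ne\emptyset\}\le4|\mu|\le\frac{n(n-2)}2 .$$
Equality holds throughout, so $\mu$ is carried by sets of exactly four elements.

Put $m_d=\mu(\{0,1,d,d+1\})$ for $2\le d\le n-2$. Apply (12) first with $(i,J)=(2,\{0\})$, then with $J=\{0,1\}$ and $3\le i\le n-2$, and finally with $(i,J)=(n-1,\{1\})$. This gives
$$m_2=\tfrac12,\qquad m_{i-1}+m_i=\tfrac12\quad(3\le i\le n-2),\qquad m_{n-2}=\tfrac12 .$$
The first two relations force $m_d=0$ for every odd $d$. Since $n-2$ is odd, this contradicts the third. $\blacksquare$
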